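\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Magnitude Effects and the Optimality of the Drift-Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent chooses between two items, observes a Brownian signal of each utility, and pays a constant flow cost. We ask for which priors it is optimal to follow a drift-diffusion model (DDM) with symmetric, possibly time-varying, boundaries. For priors with finite means that allow near-ties, this happens if and only if the difference of the utilities is symmetric and independent of their sum. For independent utilities, it happens if and only if they are i.i.d.\ normal. Under every other exchangeable prior that allows near-ties, choice probabilities or mean decision times depend on the overall value of the pair. We determine the direction of this magnitude effect when the prior has bounded support, satisfies an affiliation condition, and has stakes that are small relative to the cost.
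\end{abstract}

\section{Introduction}

In binary choice experiments, the time that subjects take depends on more than how far apart the two items are. Holding the difference fixed, pairs of high value or high intensity tend to be decided faster (Teodorescu, Moran, and Usher, 2016; Pirrone et al., 2018; Smith and Krajbich, 2019). Such \emph{magnitude effects} are ruled out by the drift-diffusion model (DDM), in which a Brownian motion whose drift is the utility difference runs until it reaches one of two boundaries. The DDM is usually defended as the solution to a Bayesian learning problem. Magnitude effects have therefore been read as evidence against the ingredients of that problem, such as the additive cost of time (Steverson et al., 2019; Pirrone et al., 2022). The goal of this paper is to find out which learning problems the DDM actually solves.

We work in the model of Fudenberg, Strack, and Strzalecki (2015, 2018; henceforth FSS). The agent has a prior over two utilities, observes a Brownian signal of each, and pays for the time she spends. FSS ask what learning problems stand behind DDMs with time-varying boundaries, and they supply one: with i.i.d.\ normal utilities, a DDM with a vanishing boundary is optimal. They state their model for an arbitrary prior and pass at the outset to the difference of the two signals. That step is valid for both of the priors they solve. In general, however, the sum of the signals tells the agent something about how much is at stake.

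It does not follow that she will use the sum. Informative signals often have no value in a binary decision. Indeed, we give a prior under which the sum is informative about the stakes and a DDM is nonetheless optimal.

Our main result is that this cannot happen once the agent thinks that the two utilities may be arbitrarily close. For every such prior with finite means, a DDM with symmetric boundaries is optimal if and only if the difference of the utilities is symmetric and independent of their sum (Theorem~\ref{thm:main}). No density or smoothness is assumed. If the two utilities are independent, the condition on near-ties can be dropped, and a DDM is optimal if and only if they are i.i.d.\ normal (Theorem~\ref{thm:gauss}). So when items are drawn independently from a pool, the model of FSS is the \emph{only} one with a DDM solution.

We then turn to what an analyst would observe. Suppose that the prior treats the two positions symmetrically and allows near-ties, and that the independence condition fails. Then at almost every pair of utilities, the choice probability or the mean decision time responds to the overall value of the pair (Theorem~\ref{thm:obs}). Magnitude effects thus arise with linear utility, constant noise, and a linear cost of time. For bounded priors with small stakes, an affiliation condition gives their direction (Theorem~\ref{thm:sign}). For example, with uniformly distributed utilities and small stakes, decisions are slowest in the middle of the scale and become faster toward either end.

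Finally, we let the flow cost change over time. FSS show that, with decisions on a finite time grid, any boundary is optimal under their priors for some cost function. In contrast, the set of priors that have a DDM solution is described by the same conditions for every uniformly continuous flow cost that is bounded away from zero and infinity (Theorem~\ref{thm:cost}).

The closest earlier work, besides FSS, is Tajima, Drugowitsch, and Pouget (2016). They show that a difference-based rule is optimal with normal priors, and they illustrate numerically that this fails when utility is nonlinear. Liang, Mu, and Syrgkanis (2022) allow correlated normal priors and let the agent allocate attention. A separate literature studies an agent who sees only one signal, so that the question asked here does not arise. It includes Chernoff (1961) and Bather (1962) for normal priors, and Drugowitsch et al.\ (2012), Ekstr\"om and Vaicenavicius (2015), and Malhotra et al.\ (2018) for other priors.

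Existing accounts of magnitude effects change the technology or the preferences. They use value-dependent noise (Ratcliff, Voskuilen, and Teodorescu, 2018), multiplicative attention (Smith and Krajbich, 2019), or discounting (Steverson et al., 2019). Here only the prior changes. The step from Theorem~\ref{thm:main} to normality uses the classical theorem of Kac (1939) and Bernstein (1941). What is new is that the optimality of a single stopping rule, at a single cost, forces the independence that their theorem requires.

\section{Choice Processes and DDMs}

\subsection{Observables}

There are two items, $l$ and $r$, with utilities $\theta^l$ and $\theta^r$. We describe the state by $\theta=(\delta,v)$, where
\[
\delta=\tfrac12(\theta^l-\theta^r),\qquad v=\tfrac12(\theta^l+\theta^r).
\]
We call $\delta$ the \emph{difference}, $|\delta|$ the \emph{gap}, and $v$ the \emph{magnitude}. Write $I=1$ if $l$ is chosen and $I=-1$ if $r$ is chosen, and let $\tau$ be the decision time. Following FSS, the joint distribution of $(I,\tau)$ in a given state is a \emph{choice process}. Let $p(\delta,v)$ be the probability that $I=1$, and let $\bar t(\delta,v)$ be the mean of $\tau$. For $\delta\ne0$, \emph{accuracy} is the probability that $I=\sgn\delta$.

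\begin{definition}
There is a \emph{magnitude effect} at $(\delta,v)$ if $\partial p/\partial v\neq0$ or $\partial\bar t/\partial v\ne0$ there.
\end{definition}

No model in which the utilities enter only through their difference has a magnitude effect. This remains so if one adds a leak, a random starting point, or trial-to-trial noise in the drift.

\subsection{DDM representations}

Let $D_t$ be a Brownian motion with drift $\delta$ and unit variance, started at zero.

\begin{definition}
The \emph{DDM with boundary} $b$, where $b:[0,\infty)\to[0,\infty]$ is a Borel function, stops at
\[
\tau_b=\inf\{t\ge0:|D_t|\ge b(t)\}
\]
and chooses $I=\sgn D_{\tau_b}$, tossing a fair coin if $D_{\tau_b}=0$. A choice process has a \emph{DDM representation} $(\delta,b)$ if it is the distribution of this pair $(I,\tau_b)$.
\end{definition}

As in FSS, the two boundaries are symmetric around the starting point. Their shape is unrestricted.

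\section{Optimal Stopping}

\subsection{Statement of the model}

The agent has a prior $\mu$ on $\R^2$. Throughout, both utilities have finite means and are not almost surely equal. She observes $Z^i_t=\theta^it+\alpha B^i_t$ for $i=l,r$, where the $B^i$ are independent standard Brownian motions, and she pays $c>0$ per unit of time. We choose the unit of time so that $\alpha^2=2$. (For general $\alpha$, replace $c$ by $c\alpha^2/2$.) Then, given the state,
\[
D_t=\tfrac12(Z^l_t-Z^r_t)\qquad\text{and}\qquad S_t=\tfrac12(Z^l_t+Z^r_t)
\]
are independent Brownian motions with unit variance and drifts $\delta$ and $v$.

A \emph{rule} consists of a stopping time $\tau$ and a choice $I$, both based on the two signals. The chosen item has utility $v+I\delta$, so the agent's problem is
\begin{equation}\label{eq:problem}
V(\mu)=\max_{(\tau,I)}\ \E[\,I\delta-c\tau\,].
\end{equation}
We say that \emph{a DDM is optimal} if the DDM with some boundary $b$ attains this maximum.

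\begin{definition}
The prior \emph{allows near-ties} if $\mu(|\delta|<\epsilon)>0$ for every $\epsilon>0$. It is \emph{exchangeable} if $(\delta,v)$ and $(-\delta,v)$ have the same distribution.
\end{definition}

Every i.i.d.\ prior has both properties. A correct prior is exchangeable whenever the experimenter assigns the items to positions at random.

\begin{fact}\label{fact:boundary}
If the prior is exchangeable, there is a function $b(t,s)>0$ such that it is optimal to stop at the first $t>0$ with $|D_t|\ge b(t,S_t)$ and to choose according to the sign of $D_t$.
\end{fact}

This rule stops as soon as stopping is optimal, and we refer to it as \emph{the} optimal rule. Under an exchangeable prior the sum has no bearing on which item looks better. It can matter only for when to stop.

\subsection{General Priors}

\begin{theorem}\label{thm:main}
Suppose that the prior allows near-ties. Then a DDM is optimal if and only if $\delta$ is symmetrically distributed and independent of $v$.
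\end{theorem}

Sufficiency is easy, because under independence $S$ is noise. The idea behind necessity is as follows. The agent can always act as though her evidence, or her clock, showed a slightly different reading. If a DDM is optimal, such deviations do not pay at any value of $S_t$. The resulting first-order conditions are linear in the prior, and it follows that they hold conditional on every event $\{v\in A\}$. Near-ties make the boundary narrow at late times, and the conditions then say approximately that
\[
\E[\delta\mid D_t=0,\ v\in A]=0,\qquad \E[\delta^2\mid D_t=0,\ v\in A]=2c\,b(t).
\]

If these equations were exact, they would determine the distribution of $\delta$ given $v\in A$, and it would not depend on $A$. The difficulty is that they are only approximate. At late times the belief at $D_t=0$ is concentrated near $\delta=0$. Dependence between $v$ and large gaps therefore contributes exponentially small terms, which an asymptotic expansion would miss. We show instead that the approximation error is small relative to the discrepancy between two conditional distributions, measured in a complex neighborhood of $t$. A maximum principle then shows that the discrepancy is zero.

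The assumption of near-ties cannot be dropped. If the gap is known to equal $a>0$, the optimal boundary is a constant $\beta(a)$ (Shiryaev, 1978, Chapter 4; FSS, 2015, Theorem 2). This constant is small when $a$ is small, because little is at stake. It is also small when $a$ is large, because little evidence is needed.

\begin{fact}\label{fact:sharp}
The function $\beta$ is bounded, and there are $a_1\neq a_2$ with $\beta(a_1)=\beta(a_2)$. If $(\delta,v)$ is uniform on the four points $(\pm a_1,0)$ and $(\pm a_2,1)$, then a DDM is optimal although $\delta$ and $v$ are dependent.
\end{fact}

\subsection{Independent Utilities}

\begin{theorem}\label{thm:gauss}
Suppose that $\theta^l$ and $\theta^r$ are independent. Then a DDM is optimal if and only if they are normal with the same mean and the same variance.
\end{theorem}

The theorem holds separately for each $c>0$. In particular, no DDM is optimal, at any cost, if independent utilities lie on a bounded rating scale, or are nonnegative, or take finitely many values.

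\subsection{Magnitude Effects}

Theorems~\ref{thm:main} and~\ref{thm:gauss} are about the agent's rule, which the analyst does not see. The next result shows that the departure from the DDM is visible in choices and times.

\begin{theorem}\label{thm:obs}
Suppose that the prior is exchangeable and allows near-ties, and that $\delta$ and $v$ are dependent. (This includes every i.i.d.\ prior that is not normal.) Then under the optimal rule:
\begin{enumerate}
\item There is a magnitude effect at Lebesgue-almost every state.
\item There is no state $(\delta,v)$ with $\delta\ne0$ whose choice process has a DDM representation $(\delta,b)$ with $b$ finite and continuous on $(0,\infty)$.
\end{enumerate}
\end{theorem}

Part (2) says that the DDM cannot be rescued by fitting a separate continuous boundary to each pair, as long as the drift is the true one.

To determine the direction of the effect we need to know how the gap varies with the magnitude. Call two random variables \emph{negatively affiliated} if they have a joint density $f$, with respect to some product of $\sigma$-finite measures, such that
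\[
f(x,y)f(x',y')\le f(x,y')f(x',y)\quad\text{whenever }x<x'\text{ and }y<y'.
\]

\begin{theorem}\label{thm:sign}
Suppose that the prior is exchangeable, has bounded support, and satisfies $|\delta|\le\bar a$ almost surely, where $\bar a^3\le2c$. Fix any true difference $\delta$ and consider the optimal rule.
\begin{enumerate}
\item If the gap and $v$ are negatively affiliated, then $b(t,s)$ is nonincreasing in $s$. The decision time is nonincreasing in $v$ in the sense of first order stochastic dominance, and accuracy is nonincreasing in $v$.
\item If the prior is invariant under $v\mapsto-v$, and the gap and $|v|$ are negatively affiliated, then the same holds with $|s|$ and $|v|$ in place of $s$ and $v$.
\end{enumerate}
If in addition the prior allows near-ties and $\delta$ and $v$ are dependent, then the mean decision time is strictly decreasing, in $v$ in case (1) and in $|v|$ in case (2).
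\end{theorem}

Replacing $v$ by $-v$ shows that positive affiliation reverses the conclusion of part (1). The intuition for part (1) is that a high value of $S_t$ suggests that the two items are close. A smaller gap makes a mistake less costly, which is a reason to stop. It also makes a given amount of evidence less conclusive, which is a reason to continue. The bound on $\bar a$ ensures that the first force is the stronger one.

Part (2) covers familiar priors on a rating scale, with utility measured from the midpoint.

\begin{fact}\label{fact:scale}
Let the utilities be i.i.d.\ with density $e^{-G}$ on $(-\bar a,\bar a)$, where $\bar a^3\le 2c$, the function $G$ is even and twice continuously differentiable, and $G''$ is nondecreasing on $[0,\bar a)$. Then $\bar t(\delta,v)$ is strictly decreasing in $|v|$ for every $\delta$.
\end{fact}

Examples are the uniform distribution, symmetrically truncated normals, and symmetric beta distributions with parameter at least one.\footnote{This class of densities is familiar from correlation inequalities in statistical mechanics; see Ellis, Monroe, and Newman (1976).} Two items that both look excellent must both be near the top of the scale, so they are probably close to each other. The same is true of two items that both look poor.

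\subsection{Non-Linear Cost}

Suppose now that stopping at $\tau$ costs $\int_0^\tau c(u)\,du$.

\begin{theorem}\label{thm:cost}
Theorems~\ref{thm:main} and~\ref{thm:gauss} hold for every uniformly continuous flow cost with $0<\inf c\le\sup c<\infty$.
\end{theorem}

Within this class the cost function can change the shape of the optimal boundary. For the priors covered by those two theorems, it cannot change whether the agent attends to the sum.

\section{Conclusion}

When the agent receives a signal about each item, the optimality of the DDM is a strong restriction on her beliefs. If she allows for near-ties, the magnitude of the pair must tell her nothing about the difference. If she regards the items as independent, her prior must be normal. A magnitude effect is therefore not by itself evidence against optimal sampling with a linear cost of time.

The mechanism has testable implications. It works through the prior, so for an agent with correct beliefs the effect should change when the experimenter changes how pairs are drawn. It should disappear when the difference is drawn symmetrically and independently of the magnitude. Also, under the conditions of Theorem~\ref{thm:sign}, pairs that are decided faster are decided weakly less accurately. That case cannot alone account for data in which high-value choices are both faster and more accurate, as in Shevlin et al.\ (2022).

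We have not determined the direction of the effect at high stakes. Nor have we treated more than two items, or asymmetric boundaries under priors that are not exchangeable.

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix: Proofs}}

\bigskip
\noindent In Appendices A and B the flow cost is as in Theorem~\ref{thm:cost}, with bounds $\underline c\le c(\cdot)\le\bar c$, so that theorem is proved together with Theorems~\ref{thm:main} and~\ref{thm:gauss}. In Appendix C the cost is constant. The letter $K$ denotes constants that may change from line to line.

\section{General Results}

\subsection{The Value Function}

Let $\PP_\theta$ be the law of $(D,S)$ in state $\theta$, and let $\PP_0$ be the law with both drifts zero. On events determined by time $t$, the density of $\PP_\theta$ with respect to $\PP_0$ is $w(\theta;t,D_t,S_t)$, where
\[
w(\theta;t,d,s)=\exp\big(\delta d+vs-\tfrac12(\delta^2+v^2)t\big).
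\]
For $t>0$ put $L(t,d,s)=\int w\,d\mu$. The posterior is $w\,d\mu/L$, and the posterior mean of $\delta$ is $X=L_d/L$. Let $W(t,d,s)$ be the supremum of $\E[\,|X_\tau|-\int_t^\tau c\,]$ over $\tau\ge t$, starting from $(t,d,s)$.

Bounded stopping times suffice in this supremum. A bounded rule, written as a function of the future increments of the signals, has a payoff that is continuous in $(t,d,s)$. So $W$ is lower semicontinuous and the set $\{W>|X|\}$ is open.

For $t>0$ the posterior has all moments, so $X$ is a continuous martingale with an integrable supremum. We use the following standard facts about such Markov stopping problems (Shiryaev, 1978, Chapter 3; Peskir and Shiryaev, 2006, Section 2). The first exit time from $\{W>|X|\}$ is optimal. The value net of accumulated cost is a martingale up to that time. Independent randomization does not raise the value.

From time zero, the infimum $\tau_0$ of the positive times at which $W=|X|$ is optimal. Indeed, the first such time $\tau_\epsilon\ge\epsilon$ is optimal among rules that wait until $\epsilon$, so it loses at most $\bar c\epsilon$. As $\epsilon\downarrow0$ we have $\tau_\epsilon\downarrow\tau_0$, and the payoffs converge because $X$ is uniformly integrable.

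Let $\Lambda$ be the local time of $D$ at zero, so that $|D|-\Lambda$ is a $\PP_0$-martingale. For $B>0$ let $\phi_B(d)=((B-|d|)^+)^2/(2B)$. By the It\^o--Tanaka formula, under $\PP_0$,
\begin{equation}\label{eq:phi}
\phi_B(D_u)+\Lambda_u-\frac{u}{2B}\quad\text{is a supermartingale.}
\end{equation}

\subsection{Proof of Fact~\ref{fact:boundary}}

By exchangeability,
\[
L(t,d,s)=\int\cosh(\delta d)\,w(\theta;t,0,s)\,d\mu .
\]
So $L$ is even in $d$ and increasing in $|d|$, and $X$ has the sign of $d$. The function $L_d/d$ is smooth and positive, and at $d=0$ it equals
\[
m(t,s)=\int\delta^2\,w(\theta;t,0,s)\,d\mu .
\]
Under $\PP_0$ the process $L_d$ is a martingale. Applying the It\^o--Tanaka formula to $|L_d|=|D|\cdot(L_d/D)$ shows that its absolute value has compensator $\int m\,d\Lambda$. Changing measure to $\PP_0$ therefore gives
\begin{equation}\label{eq:U}
U:=L\cdot(W-|X|)=\sup_\tau\ \E_0\int_t^\tau\big[m(u,S_u)\,d\Lambda_u-c(u)L(u,D_u,S_u)\,du\big].
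\end{equation}

The function $U$ is even in $d$. To see that it is nonincreasing in $|d|$, start $D$ and $D'$ from $|d|<|d'|$ and use the same $S$ for both. Run them independently until $|D|=|D'|$, and keep their absolute values equal afterward. Then $|D|\le|D'|$ at all times, and $D'$ gains no local time before they meet. So each stopping time earns at least as much in \eqref{eq:U} from $d$ as from $d'$.

At $d=0$ the belief about $\delta$ is symmetric, and stopping earns zero. Sampling for a time $\epsilon$ and following the sign of the evidence earns at least a constant times $\sqrt\epsilon$, at a cost of at most $\bar c\epsilon$. Hence $U(t,0,s)>0$, and $\{U>0\}=\{|d|<b(t,s)\}$ with $b>0$.

The same argument at time zero gives $V(\mu)>0$. By Blumenthal's zero-one law, the optimal time is almost surely positive. \qed

\subsection{The Best DDM}

Let $\mu$ be any prior. Let $\mu^\circ$ be the prior under which $v=0$, $\delta$ is symmetric, and the gap has the same distribution as under $\mu$. For $\mu^\circ$ the function $L$ does not depend on $s$. So the rule of Fact~\ref{fact:boundary} is a DDM. Call its boundary $b^\circ$ (with $b^\circ(0)=\infty$), its stopping time $\tau^\circ$, and its open continuation region $\mathcal C=\{(t,d):t>0,\ |d|<b^\circ(t)\}$. Put
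\[
\ell(t)=\int e^{-t\delta^2/2}d\mu,\qquad \psi(t)=-\frac{2\ell'(t)}{\ell(t)},\qquad \bar b(t)=\frac{\psi(t)}{2\underline c}.
\]

\begin{lemma}\label{lem:best}
\ 
\begin{enumerate}
\item Under $\mu$, the DDM with boundary $b^\circ$ earns $V(\mu^\circ)$, and no DDM earns more.
\item $b^\circ\le\bar b$ on $(0,\infty)$, and $\bar b$ is nonincreasing. If $\mu$ allows near-ties, then $\bar b(t)\to0$.
\item For each $t>0$, the support of $\PP_0(D_t\in\cdot\,,\ \tau^\circ>t)$ contains $(-b^\circ(t),b^\circ(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The payoff of a DDM in a given state depends only on $|\delta|$. So it has the same expectation under $\mu$ and under $\mu^\circ$.

(2) The number $\psi(t)$ is the mean of $\delta^2$ under the probability proportional to $e^{-t\delta^2/2}d\mu$. It is nonincreasing in $t$ and converges to the essential infimum of $\delta^2$. Under $\mu^\circ$, for $u\ge t$, we have $m(u)=\psi(u)\ell(u)\le\psi(t)\ell(u)$ and $c(u)L\ge\underline c\,\ell(u)$. Take $B=\bar b(t)$. Since $\ell$ is decreasing, \eqref{eq:phi} shows that
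\[
\psi(t)\ell(u)\phi_B(D_u)+\int_t^u(m\,d\Lambda-cL\,dr)
\]
is a supermartingale. Thus $U(t,d)\le\psi(t)\ell(t)\phi_B(d)$, which is zero for $|d|\ge B$.

(3) Since $\tau^\circ>0$ almost surely, there is $t_0<t$ with $\PP_0(\tau^\circ>t_0)>0$. The set $\mathcal C$ is open, contains the time axis, and has intervals as its time sections. So any two of its points at times $t_0$ and $t$ are joined by the graph of a continuous function lying in $\mathcal C$. Brownian motion stays in any tube around this graph with positive probability.
\end{proof}

\section{The Characterization}

\subsection{First-Order Conditions}

Let $\E^{t,d}_\delta$ denote expectation when $D$ starts from $d$ at time $t>0$, has drift $\delta$, and is stopped at its exit time $\tau$ from $\mathcal C$, with $I=\sgn D_\tau$. Define
\[
J_\delta(t,d)=\E^{t,d}_\delta\Big[\delta I-\int_t^\tau c\Big],\qquad
j_t(\delta)=\partial_dJ_\delta(t,0),\qquad
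\gamma_t(\delta)=\E^{t,0}_\delta[c(\tau)].
\]
For $t\ge t_0>0$ the process is confined to $[-\bar b(t_0),\bar b(t_0)]$ until it stops. So $\tau-t$ has a geometric tail uniformly in $\delta$, and $|J_\delta|\le|\delta|+K$.

The function $e^{\delta d-t\delta^2/2}(J_\delta(t,d)-\int_0^tc)$ is a locally bounded expectation of exit values of driftless Brownian motion. It is therefore a smooth solution of the backward heat equation in $\mathcal C$. Hence
\begin{equation}\label{eq:pde}
\partial_tJ_\delta+\delta\,\partial_dJ_\delta+\tfrac12\partial_d^2J_\delta=c(t)\quad\text{in }\mathcal C.
\end{equation}
By the interior estimates for the heat equation, the three derivatives in \eqref{eq:pde} are bounded by $Ke^{t\delta^2/4}$ in a small neighborhood of any $(t,d)\in\mathcal C$. This justifies the differentiations under the integral sign below.

For a Borel set $A\subseteq\R$, let $\nu_A=\mu(\delta\in\cdot\,,\ v\in A)$.

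\begin{lemma}\label{lem:foc}
If a DDM is optimal, then for every $t>0$ and every $A$,
\begin{align}
\int e^{-t\delta^2/2}\,j_t(\delta)\,d\nu_A&=0,\label{eq:foc1}\\
\int e^{-t\delta^2/2}\big[\tfrac12\delta j_t(\delta)-\gamma_t(\delta)\big]\,d\nu_A&=0.\label{eq:foc2}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:best}(1), the DDM with boundary $b^\circ$ is optimal. Fix $t>0$. An agent who has not stopped by $t$ may continue as if the time were $t'$ and her evidence were $d'$. Writing $T$ for the remaining duration, her continuation payoff in state $\theta$ is then
\[
\tilde J_\delta(t',d')=\E_\delta^{t',d'}\Big[\delta I-\int_t^{t+T}c\Big]
=J_\delta(t',d')+\E^{t',d'}_\delta\int_t^{t'}[c(u+T)-c(u)]\,du .
\]
She may use this deviation on any set of values of $(D_t,S_t)$. So optimality implies
\[
\int w(\theta;t,d,s)\,\big[J_\delta(t,d)-\tilde J_\delta(t',d')\big]\,d\mu\ge0
\]
for almost every $(d,s)$ under $\PP_0((D_t,S_t)\in\cdot\,,\ \tau^\circ>t)$. Under $\PP_0$, the variable $S_t$ is normal and independent of $D$. By Lemma~\ref{lem:best}(3) and continuity, the inequality holds for all $s$ and all $|d|<b^\circ(t)$. It is an equality at $(t',d')=(t,d)$.

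The first-order condition in $d'$ is $\int w\,\partial_dJ_\delta(t,d)\,d\mu=0$. Evaluate this identity and its derivative in $d$ at $d=0$. With $w_0=w(\theta;t,0,s)$, we get
\begin{equation}\label{eq:space}
\int w_0\,j_t\,d\mu=0,\qquad \int w_0\,\big[\delta j_t+\partial_d^2J_\delta(t,0)\big]\,d\mu=0.
\end{equation}

The cost is uniformly continuous, and $\gamma_t(\delta)$ is continuous in $t$, being an expectation of bounded exit values. So the derivative of $\tilde J_\delta(t',0)$ at $t'=t$ is $\partial_tJ_\delta(t,0)+\gamma_t(\delta)-c(t)$. By \eqref{eq:pde}, the first-order condition in $t'$ is
\[
\int w_0\,\big[\gamma_t-\delta j_t-\tfrac12\partial_d^2J_\delta(t,0)\big]\,d\mu=0 .
\]
Adding half of the second equation in \eqref{eq:space} gives $\int w_0[\gamma_t-\frac12\delta j_t]\,d\mu=0$.

Each of the left sides of \eqref{eq:foc1} and \eqref{eq:foc2}, as a function of $A$, is a finite signed measure $\lambda$. We have shown that $\int e^{vs-tv^2/2}\lambda(dv)=0$ for all $s$. By uniqueness of Laplace transforms, $\lambda=0$.
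\end{proof}

\subsection{Late Times}

The \emph{transform} of a signed measure $\eta$ on $\R$ is $f(\zeta)=\int e^{-\zeta\delta^2/2}\eta(d\delta)$. We only consider measures for which this converges absolutely on $\re\zeta>0$. Then $f$ is analytic there and bounded on $\re\zeta\ge1$. For $t\ge2$ and $N\ge1$ let
\[
H_t=\{\zeta:\re\zeta\ge t-1,\ |\im\zeta|\le1\},\qquad
\|f\|_{t,N}=\sup_{\zeta\in H_t}|f(\zeta)|\,e^{-N|\zeta-t|}.
\]

\begin{lemma}\label{lem:late}
Suppose that $\mu$ allows near-ties. There are numbers $\rho_t>0$ and functions $k_t$ with $j_t(\delta)=\rho_t\,\delta\,k_t(\delta)$ that have the following property. For each $N$ there are $K$ and $t_0$ such that, for all $t\ge t_0$ and all $\eta$ with transform $f$,
\[
\Big|\int e^{-t\delta^2/2}k_t\,d\eta-f(t)\Big|+\frac1{\rho_t}\Big|\int e^{-t\delta^2/2}\gamma_t\,d\eta\Big|\le K\,\bar b(t)\,\|f\|_{t,N}.
\]
\end{lemma}

\begin{proof}
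\emph{Step 1: a formula for $k_t$.} Fix $t$. Write $B=\bar b(t)$, $T=\tau-t$, $Y=|D_\tau|$, and $C=\int_t^{t+T}c$. Starting inside $\mathcal C$, we have $Y\le B$ and $C\le\bar cT$. Changing measure to zero drift,
\begin{equation}\label{eq:split}
\begin{split}
e^{\delta d}J_\delta(t,d)={}&\E_0^{t,d}\big[e^{-T\delta^2/2}(\delta\sinh\delta Y-C\cosh\delta Y)\big]\\
&+\E_0^{t,d}\big[I\,e^{-T\delta^2/2}(\delta\cosh\delta Y-C\sinh\delta Y)\big].
\end{split}
\end{equation}
The first term is even in $d$ and the second is odd.

Let $0<d<b^\circ(t)$, and let $F$ be the event that $D$ does not reach zero before $\tau$. Reflecting the path after its first zero shows that
\[
\E_0^{t,d}[I\,g(T,Y)]=\E_0^{t,d}[g(T,Y);F]
\]
for integrable $g$. Taking $g=1$ shows that $\PP_0^{t,d}(F)=\E_0^{t,d}[I]$, which is a smooth odd function of $d$ near zero. Let $\rho_t$ be its derivative at zero. Taking $g=Y$ gives $d=\E_0^{t,d}[Y;F]\le B\,\PP_0^{t,d}(F)$. Hence $\rho_t\ge1/B$.

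On $F$, the duration $T$ is at most the exit time $T'$ from $(0,B)$, and
\[
\E_0^{t,d}\,e^{T'/(2B^2)}=\frac{\cos(d/B-1/2)}{\cos(1/2)}\le1+\frac dB .
\]
So $\E_0^{t,d}[e^{T/(2B^2)}-1;F]\le d/B\le\PP_0^{t,d}(F)$. Thus $e^{T/(2B^2)}$ has conditional mean at most $2$ given $F$. Let $\Pi$ be a weak limit of the conditional laws of $(T,Y)$ given $F$, along a sequence $d\downarrow0$. Let $\Pi'$ be the law of $(T,Y)$ under $\PP_0^{t,0}$. Comparing with the exit time from $(-B,B)$, and using $1/\cos1<2$, we have
\begin{equation}\label{eq:mom}
\Pi\big[e^{T/(2B^2)}\big]\le2,\qquad \Pi'\big[e^{T/(2B^2)}\big]\le2 .
\end{equation}

Now differentiate \eqref{eq:split} at $d=0$. The left side gives $j_t(\delta)+\delta J_\delta(t,0)$. On the right only the odd term contributes, and the exponential moment bound lets us pass to the limit $\Pi$. We obtain $j_t=\rho_t\delta k_t$, where
\[
k_t(\delta)=\Pi\Big[e^{-T\delta^2/2}\Big(\cosh\delta Y-C\,\frac{\sinh\delta Y}{\delta}\Big)\Big]
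-\frac1{\rho_t}\Pi'\big[e^{-T\delta^2/2}(\delta\sinh\delta Y-C\cosh\delta Y)\big].
\]
The same change of measure gives $\gamma_t(\delta)=\Pi'[c(t+T)\,e^{-T\delta^2/2}\cosh\delta Y]$.

\emph{Step 2: the estimate.} Write $\|f\|=\|f\|_{t,N}$. Take $t$ so large that $4NB^2\le1$. By Cauchy's inequalities,
\[
|f^{(n)}(t+T)|\le n!\,e^{N(T+1)}\|f\|\quad\text{for all }T\ge0.
\]
In particular $|f(t+T)-f(t)|\le KTe^{NT}\|f\|$.

Let $\Theta(\delta)=\sum_n\vartheta_n\delta^{2n}$ be any of the three functions $\cosh\delta Y-1$, $\sinh(\delta Y)/\delta$, and $\delta\sinh\delta Y$. Since $Y\le1$, we have $\sum_n\vartheta_n2^nn!\le KY$. Therefore
\[
\Big|\int e^{-(t+T)\delta^2/2}\,\Theta\,d\eta\Big|=\Big|\sum_n\vartheta_n(-2)^nf^{(n)}(t+T)\Big|\le KB\,e^{NT}\|f\|.
\]
By \eqref{eq:mom}, under both $\Pi$ and $\Pi'$ the mean of $e^{NT}$ is at most $2$ and the mean of $Te^{NT}$ is at most $8B^2$.

Integrate the formulas for $k_t$ and $\gamma_t/\rho_t$ against $e^{-t\delta^2/2}d\eta$. The term $\Pi[e^{-T\delta^2/2}\cosh\delta Y]$ gives $f(t)$ with an error of at most $KB\|f\|$. Every other term is at most $KB\|f\|$, because $C\le\bar cT$ and $1/\rho_t\le B$.
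\end{proof}

\subsection{A Maximum Principle}

\begin{lemma}\label{lem:max}
Let $f\not\equiv0$ be analytic on $\re\zeta>0$ and bounded on $\re\zeta\ge1$. Then there is $N$ such that $\|f\|_{t,N}=|f(t)|>0$ for arbitrarily large $t$.
\end{lemma}

\begin{proof}
Normalize so that $|f|\le1$ on $\re\zeta\ge1$. We first claim that for some $M\ge1$ there are arbitrarily large $R$ with $|f(R)|>e^{-MR/4}$.

If not, then for every $M$ the function $f(\zeta)e^{M(\zeta-1)}$ is bounded on $[1,\infty)$. It is of exponential type, and it is bounded by one on the line $\re\zeta=1$. By the Phragm\'en--Lindel\"of theorem in the two quadrants, it is bounded on $\re\zeta\ge1$. By the same theorem in the half-plane, it is bounded by one. Letting $M\to\infty$ gives $f\equiv0$, a contradiction.

Fix such an $R\ge4$. For $\zeta=R+x+iy$ with $\re\zeta\ge1$ and $|y|\le R/2$, let
\[
P(\zeta)=|y|+\frac{x^2-y^2}{R},\qquad \Phi(\zeta)=|f(\zeta)|\,e^{-MP(\zeta)}.
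\]
Then $P\ge0$, and $P\ge R/4$ if $|x|\ge R/2$ or $|y|=R/2$. So $\Phi<\Phi(R)$ outside the open square $|x|,|y|<R/2$.

On the upper half of the square, and also on the lower half, $P$ is harmonic. So on each half $\Phi$ is the modulus of an analytic function. By the maximum modulus principle, $\Phi$ attains its maximum at a real point $t\in(R/2,3R/2)$. In particular $|f(t)|\ge\Phi(R)>e^{-MR/4}$.

Let $\zeta\in H_t$ and $r=|\zeta-t|$. If $r\le R$, then $P(\zeta)-P(t)\le r+r(r+R)/R\le3r$, so $|f(\zeta)|\le|f(t)|e^{3Mr}$. If $r>R$, the same bound follows from $|f(\zeta)|\le1\le|f(t)|e^{MR/4}$. Take $N=3M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Sufficiency.} Suppose that $\delta$ is symmetric and independent of $v$. Then $S$ is independent of $(\delta,D)$, and $(\delta,D)$ has the same law as under $\mu^\circ$. Conditional on the path of $S$, any rule is a rule based on $D$ alone, so it earns at most $V(\mu^\circ)$. By Lemma~\ref{lem:best}(1), a DDM earns this much.

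\emph{Necessity.} Suppose that a DDM is optimal, and fix a Borel set $A$.

We first show that $\nu_A$ is symmetric. Let $f$ be the transform of $\delta\,\nu_A(d\delta)$. By \eqref{eq:foc1} and Lemma~\ref{lem:late}, for each $N$ we have $|f(t)|\le K\bar b(t)\|f\|_{t,N}$ for all large $t$. Since $\bar b(t)\to0$, Lemma~\ref{lem:max} implies $f\equiv0$. By uniqueness of Laplace transforms, $\nu_A$ is symmetric.

Next let $g$ be the transform of $\nu_A$. The transform of $\nu_\R$ is $\ell$. Suppose, for a contradiction, that the Wronskian $f=g'\ell-g\ell'$ is not identically zero. Take $N$ and a large $t$ as in Lemma~\ref{lem:max}, and put
\[
\eta=\nu_A-\frac{g(t)}{\ell(t)}\,\nu_\R .
\]
The transform $h$ of $\eta$ satisfies $h(t)=0$ and $h'\ell-h\ell'=f$. In particular $h'(t)=f(t)/\ell(t)\neq0$.

Equation \eqref{eq:foc2} is linear, so it holds for $\eta$. Dividing it by $\rho_t$ gives
\[
\int e^{-t\delta^2/2}\,k_t\,\tfrac12\delta^2\,d\eta=\frac1{\rho_t}\int e^{-t\delta^2/2}\,\gamma_t\,d\eta .
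\]
The measure $\frac12\delta^2d\eta$ has transform $-h'$. Applying Lemma~\ref{lem:late} to each side, with $N+4$ in place of $N$,
\begin{equation}\label{eq:contr}
|h'(t)|\le K\,\bar b(t)\,\big(\|h'\|_{t,N+4}+\|h\|_{t,N+4}\big).
\end{equation}

We now bound the two norms by $|h'(t)|$. For large $t$ we have $\psi\le1$ on $[t-1,\infty)$. Let $\zeta=u+iy\in H_t$ and $r=|\zeta-t|$. Then $|\ell'(\zeta)|\le|\ell'(u)|\le\ell(u)/2$, so $\ell(u)/2\le|\ell(\zeta)|\le\ell(u)$. Also $|\log\ell(u)-\log\ell(t)|\le r$. Hence
\[
\tfrac12e^{-r}\le\frac{|\ell(\zeta)|}{\ell(t)}\le e^{r},\qquad |\ell'(\zeta)|\le|\ell(\zeta)| .
\]
By the choice of $t$ we have $|f(\zeta)|\le|f(t)|e^{Nr}$. Integrating along the segment from $t$ to $\zeta$,
\[
|h(\zeta)|=\Big|\ell(\zeta)\int_t^\zeta\frac f{\ell^2}\Big|\le4re^{(N+3)r}|h'(t)|\le4e^{(N+4)r}|h'(t)|.
\]
Since $h'=f/\ell+h\ell'/\ell$, we also get $|h'(\zeta)|\le6e^{(N+4)r}|h'(t)|$.

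So \eqref{eq:contr} gives $1\le10K\bar b(t)$ for arbitrarily large $t$, which contradicts $\bar b(t)\to0$. Thus the Wronskian vanishes and $g/\ell$ is constant. Letting $t\downarrow0$ shows that the constant is $\mu(v\in A)$.

The measures $\nu_A$ and $\mu(v\in A)\,\nu_\R$ are symmetric and have the same transform, so they are equal. Since $A$ was arbitrary, $\delta$ is symmetric and independent of $v$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

For i.i.d.\ normal utilities, $\delta$ is symmetric and independent of $v$, so a DDM is optimal.

Conversely, suppose that a DDM is optimal. We first show that the prior allows near-ties. Let $X^i(t,z)$ be the posterior mean of $\theta^i$ given $Z^i_t=z$. By Lemma~\ref{lem:best}(1) the DDM with boundary $b^\circ$ is optimal, so it almost surely picks an item with the highest posterior mean. Under $\PP_0$ the process $S$ is independent of $D$. Hence, by continuity in $s$, for almost every value $(t,d)$ of $(\tau^\circ,D_{\tau^\circ})$,
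\begin{equation}\label{eq:choice}
\sgn(d)\,\big[X^l(t,s+d)-X^r(t,s-d)\big]\ge0\quad\text{for all }s.
\end{equation}
The $\PP_0$-law of $(\tau^\circ,D_{\tau^\circ})$ is symmetric in $d$, and $\tau^\circ$ is unbounded by Lemma~\ref{lem:best}(3). So there are $t_n\to\infty$ and $y_n\in(0,\bar b(1)]$ such that \eqref{eq:choice} holds at both $(t_n,y_n)$ and $(t_n,-y_n)$.

All but countably many $x\in\R$ have a unique nearest point $\pi^i(x)$ in the support of $\theta^i$, for both $i$. Fix such an $x$. The posterior of $\theta^i$ is its prior reweighted by $\exp(-t(\theta^i-z/t)^2/4)$. So $X^i(t,z)\to\pi^i(x)$ as $t\to\infty$ and $z/t\to x$. Taking $s=t_nx$ in \eqref{eq:choice}, with both signs of $d$, gives $\pi^l(x)=\pi^r(x)$. The two supports thus have a common point, and the prior allows near-ties.

By Theorem~\ref{thm:main}, $\delta$ is symmetric and independent of $v$. The Kac--Bernstein theorem states that two independent random variables whose sum and difference are independent are normal, possibly degenerate, with equal variances. It needs no moment assumptions (Kagan, Linnik, and Rao, 1973, Chapter 3). The symmetry of $\delta$ makes the means equal. The variance is positive because the utilities are not almost surely equal. \qed

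\section{Magnitude Effects}

\subsection{Proof of Fact~\ref{fact:sharp}}

With gap $a$, the constant boundary $y$ earns $(a-cy/a)\tanh(ay)$. The maximizer $\beta(a)$ is the unique solution of
\[
a^2=c\Big(\beta+\frac{\sinh(2a\beta)}{2a}\Big).
\]
It is positive and continuous in $a$, and it satisfies $\beta\le a^2/(2c)$ and $\sinh(2a\beta)\le2a^3/c$. So it tends to zero as $a\to0$ and as $a\to\infty$. It is therefore bounded and takes some value twice.

Under the four-point prior, the constant boundary $\beta(a_1)=\beta(a_2)$ would be optimal even if the agent were told $v$. So it is optimal. \qed

\subsection{Proof of Theorem~\ref{thm:obs}}

The parenthetical claim follows from the Kac--Bernstein theorem. By Theorem~\ref{thm:main} no DDM is optimal, so Lemma~\ref{lem:best}(1) gives $V(\mu)>V(\mu^\circ)$.

Let $\beta^*=\sup\beta$. If $|d|\ge\beta^*$, the agent would stop and choose $\sgn d$ even if she were told $(|\delta|,v)$. So $b(t,s)\le\beta^*$. Looking at $D$ at integer times, we get $\PP_\theta(\tau>n)\le\lambda^n$, where $\lambda<1$ does not depend on $\theta$.

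\emph{Proof of (1).} Write
\[
\bar t(\theta)=\sum_{n\ge1}\E_0\big[\tau\,\mathbf 1_{\{n-1<\tau\le n\}}\,w(\theta;n,D_n,S_n)\big].
\]
Each term is an entire function of $\theta$. At $\theta+i\xi$ its modulus is at most $n\lambda^{n-1}e^{n|\xi|^2/2}$. So $\bar t$ is real analytic on $\R^2$, and the same argument applies to $p$.

Suppose that $\partial p/\partial v$ and $\partial\bar t/\partial v$ both vanish on a set of positive measure. Then they vanish everywhere. The payoff $\delta(2p-1)-c\bar t$ of the optimal rule then depends only on $\delta$, which has the same distribution under $\mu$ and $\mu^\circ$. So this rule earns $V(\mu)$ under $\mu^\circ$, which contradicts $V(\mu)>V(\mu^\circ)$.

\emph{Proof of (2).} The argument uses the link between choice odds and mean decision time that Fudenberg, Newey, Strack, and Strzalecki (2020) use to recover the drift of a DDM.

Suppose that the choice process at $\theta=(\delta,v)$ has such a representation. Both the optimal rule and the DDM are symmetric in $D$. So they also have the same choice process at $(-\delta,v)$. On the data observed up to $\tau$, the likelihood ratio of $(-\delta,v)$ to $\theta$ is $e^{-2\delta D_\tau}$. The DDM stops exactly on its continuous boundary. Computing the likelihood ratio of the two choice processes in both ways gives
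\[
\E_\theta\big[e^{-2\delta D_\tau}\mid I,\tau\big]=e^{-2\delta Ib(\tau)} .
\]
By Jensen's inequality, $\E_\theta[\delta D_\tau\mid I,\tau]\ge\delta Ib(\tau)$. By Wald's identity, applied to the optimal rule and to the DDM, both sides have mean $\delta^2\E_\theta\tau<\infty$. So Jensen's inequality is an equality, and $D_\tau=Ib(\tau)$ almost surely.

It follows that $\tau_b\le\tau$. The two times have the same law, so they are equal $\PP_\theta$-almost surely. The laws of the signals in different states are equivalent up to each finite time, so the two times are equal almost surely in every state. Then a DDM is optimal, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:sign}}

\subsubsection{A change of measure}

Define
\[
\kappa(t,s)=\frac{1}{2m(t,s)}\int\delta^4\,w(\theta;t,0,s)\,d\mu,\qquad \Gamma(t,d,s)=\frac{cL(t,d,s)}{m(t,s)} .
\]
Then $m_t+\frac12m_{ss}=-\kappa m$. The support of $\mu$ is bounded, so $\kappa$ and $m_s/m$ are bounded, and $m_s/m$ is Lipschitz in $s$. Hence $m(u,S_u)\exp(\int_t^u\kappa)/m(t,s)$ is a $\PP_0$-martingale. Use it as the density of a new measure $\tilde\PP$. Under $\tilde\PP$, the process $S$ is a diffusion with drift $m_s/m$, and $D$ is an independent standard Brownian motion. By \eqref{eq:U},
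\begin{equation}\label{eq:q}
q(t,d,s):=\frac{U(t,d,s)}{m(t,s)}=\sup_\tau\ \tilde\E\int_t^\tau e^{-\int_t^u\kappa}\,\big[d\Lambda_u-\Gamma\,du\big].
\end{equation}
Put $B=\bar a^2/(2c)$. Since $\Gamma\ge c/\bar a^2=1/(2B)$ and $\kappa\ge0$, \eqref{eq:phi} gives $q\le\phi_B(d)$. So in the continuation region $|d|<B$ and $0<q\le B/2$.

\subsubsection{Monotonicity of the effective cost}

We claim that for $|d|\le B$ and $0\le y\le B/2$, the function $\Gamma+\kappa y$ is nondecreasing in $s$ in case (1), and in $|s|$ in case (2).

Let $n(a)=c\cosh(ad)+ya^4/2$. For $0<a\le\bar a$, the assumption $\bar a^3\le2c$ gives $x:=a|d|\le1$ and $ya^4\le c$. Hence
\[
a^3\,\frac{d}{da}\frac{n(a)}{a^2}=c\,(x\sinh x-2\cosh x)+ya^4\le c\,(1-\cosh x)\le0 .
\]
So $a^2/n(a)$ is nondecreasing on $[0,\bar a]$.

Now $1/(\Gamma+\kappa y)$ is the mean of $\delta^2/n(|\delta|)$ under the probability proportional to $n(|\delta|)\,w(\theta;t,0,s)\,d\mu$. In case (1), the kernel $e^{vs}$ is totally positive of order two, and the gap and $v$ are negatively affiliated. By the composition formula (Karlin, 1968, Chapter 1), the distribution of the gap under this probability is nonincreasing in $s$ in the likelihood ratio order. This proves the claim in case (1). In case (2), symmetry lets us replace $e^{vs}$ by $\cosh(|v||s|)$, which is totally positive of order two in $(|v|,|s|)$, and the same argument applies.

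\subsubsection{Monotonicity of the boundary}

In case (1), start two copies $S,S'$ of the $\tilde\PP$-diffusion at $s<s'$. Run them independently until they meet and together afterward, so that $S\le S'$. In case (2) the drift is odd in $s$. So, starting from $|s|<|s'|$, we can in the same way arrange that $|S|\le|S'|$. Use the same $D$ for both copies, and let primes denote evaluation along $S'$.

Let $\tau'$ be the optimal time from $(t,d,s')$, and let $Q_u=q(u,D_u,S'_u)$. The time $\tau'$ is at most the exit time of $D$ from $(-B,B)$, and $Q_{\tau'}=0$. Up to $\tau'$, the martingale property of the value says that
\[
dQ=(\Gamma'+\kappa'Q)\,du-d\Lambda+d(\text{martingale}).
\]
Discounting at the unprimed rate $\kappa$, and using the claim with $y=Q_u$,
\begin{align*}
q(t,d,s')&=\tilde\E\int_t^{\tau'}e^{-\int_t^u\kappa}\big[d\Lambda-(\Gamma'+\kappa'Q-\kappa Q)\,du\big]\\
&\le\tilde\E\int_t^{\tau'}e^{-\int_t^u\kappa}\big[d\Lambda-\Gamma\,du\big]\ \le\ q(t,d,s).
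\end{align*}
The last step holds because $\tau'$ is a randomized stopping time in problem \eqref{eq:q} started from $s$. Since $\{q>0\}=\{|d|<b(t,s)\}$, we conclude that $b(t,s')\le b(t,s)$.

\subsubsection{Choices and times}

Return to the true states. In case (1), take $v<v'$ and give the two processes $S,S'$ the same noise, so that $S\le S'$.

In case (2), the choice process depends on $v$ only through $|v|$, so take $0\le v<v'$. Multiplying $S$ by an independent fair sign gives a diffusion with drift $v\tanh(vS)$ in its own filtration. So $S^2$ is a diffusion with volatility $2\sqrt z$ and drift $1+2v\sqrt z\tanh(v\sqrt z)$ at the point $z$. This drift is Lipschitz in $z$ and nondecreasing in $v$. By the comparison theorem (Revuz and Yor, 1999, Theorem IX.3.7), we can couple the two processes so that $|S|\le|S'|$.

In both cases take $D$ independent of $(S,S')$. The monotonicity of the boundary gives $\tau'\le\tau$ pathwise, which is the claim about decision times.

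For accuracy, let the drift of $D$ be $\pm|\delta|$ with equal probability. By symmetry this does not change accuracy, which equals $\frac12+\frac12\E|\tanh(\delta D_\tau)|$. The process $\tanh(\delta D_t)$ is then a bounded martingale, so its absolute value is a submartingale. Hence the earlier time gives weakly lower accuracy.

Finally, suppose that the mean times at $(\delta,v)$ and $(\delta,v')$ are equal. Then they equal the mean time at each intermediate magnitude, and the corresponding coupled stopping times are almost surely equal. Changing the drift of $D$ preserves null events up to each finite time, so they are almost surely equal for every difference. There is then no magnitude effect on the open strip $\R\times(v,v')$. Under the additional assumptions, this contradicts Theorem~\ref{thm:obs}(1). \qed

\subsection{Proof of Fact~\ref{fact:scale}}

The prior is exchangeable and invariant under $v\mapsto-v$, and $|\delta|\le\bar a$. The density of $(|\delta|,|v|)$ at $(a,x)$ is proportional to
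\[
\exp\big(-G(x+a)-G(x-a)\big)\,\mathbf 1_{\{a+x<\bar a\}} .
\]
If the upper right corner of a rectangle in the positive quadrant lies in the triangle $a+x<\bar a$, then so does the whole rectangle. In the triangle, the cross derivative of the log density is $G''(|x-a|)-G''(x+a)\le0$. So the gap and $|v|$ are negatively affiliated.

The prior is i.i.d.\ and not normal. It therefore allows near-ties, and $\delta$ and $v$ are dependent. The claim follows from Theorem~\ref{thm:sign}(2). \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bather, J. A. (1962): ``Bayes procedures for deciding the sign of a normal mean,'' \emph{Proceedings of the Cambridge Philosophical Society}, 58.
\item Bernstein, S. N. (1941): ``On a property characteristic of the normal law,'' \emph{Trudy Leningradskogo Politekhnicheskogo Instituta}, 3.
\item Chernoff, H. (1961): ``Sequential tests for the mean of a normal distribution,'' \emph{Proceedings of the Fourth Berkeley Symposium}, 1.
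\item Drugowitsch, J., R. Moreno-Bote, A. Churchland, M. Shadlen, and A. Pouget (2012): ``The cost of accumulating evidence in perceptual decision making,'' \emph{Journal of Neuroscience}, 32.
\item Ekstr\"om, E., and J. Vaicenavicius (2015): ``Bayesian sequential testing of the drift of a Brownian motion,'' \emph{ESAIM: Probability and Statistics}, 19.
\item Ellis, R., J. Monroe, and C. Newman (1976): ``The GHS and other correlation inequalities for a class of even ferromagnets,'' \emph{Communications in Mathematical Physics}, 46.
\item Fudenberg, D., W. Newey, P. Strack, and T. Strzalecki (2020): ``Testing the drift-diffusion model,'' \emph{PNAS}, 117.
\item Fudenberg, D., P. Strack, and T. Strzalecki (2015): ``Stochastic choice and optimal sequential sampling,'' arXiv:1505.03342.
\item Fudenberg, D., P. Strack, and T. Strzalecki (2018): ``Speed, accuracy, and the optimal timing of choices,'' \emph{American Economic Review}, 108.
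\item Kac, M. (1939): ``On a characterization of the normal distribution,'' \emph{American Journal of Mathematics}, 61.
\item Kagan, A., Y. Linnik, and C. R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Karlin, S. (1968): \emph{Total Positivity}. Stanford University Press.
\item Liang, A., X. Mu, and V. Syrgkanis (2022): ``Dynamically aggregating diverse information,'' \emph{Econometrica}, 90.
\item Malhotra, G., D. Leslie, C. Ludwig, and R. Bogacz (2018): ``Time-varying decision boundaries: insights from optimality analysis,'' \emph{Psychonomic Bulletin \& Review}, 25.
\item Peskir, G., and A. Shiryaev (2006): \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.
\item Pirrone, A., H. Azab, B. Hayden, T. Stafford, and J. Marshall (2018): ``Evidence for the speed--value trade-off: human and monkey decision making is magnitude sensitive,'' \emph{Decision}, 5.
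\item Pirrone, A., A. Reina, T. Stafford, J. Marshall, and F. Gobet (2022): ``Magnitude-sensitivity: rethinking decision-making,'' \emph{Trends in Cognitive Sciences}, 26.
\item Ratcliff, R., C. Voskuilen, and A. Teodorescu (2018): ``Modeling 2-alternative forced-choice tasks: accounting for both magnitude and difference effects,'' \emph{Cognitive Psychology}, 103.
\item Revuz, D., and M. Yor (1999): \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Shevlin, B., S. Smith, J. Hausfeld, and I. Krajbich (2022): ``High-value decisions are fast and accurate, inconsistent with diminishing value sensitivity,'' \emph{PNAS}, 119.
\item Shiryaev, A. (1978): \emph{Optimal Stopping Rules}. Springer.
\item Smith, S., and I. Krajbich (2019): ``Gaze amplifies value in decision making,'' \emph{Psychological Science}, 30.
\item Steverson, K., H.-K. Chung, J. Zimmermann, K. Louie, and P. Glimcher (2019): ``Sensitivity of reaction time to the magnitude of rewards reveals the cost-structure of time,'' \emph{Scientific Reports}, 9.
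\item Tajima, S., J. Drugowitsch, and A. Pouget (2016): ``Optimal policy for value-based decision-making,'' \emph{Nature Communications}, 7.
\item Teodorescu, A., R. Moran, and M. Usher (2016): ``Absolutely relative or relatively absolute: violations of value invariance in human decision making,'' \emph{Psychonomic Bulletin \& Review}, 23.
\end{list}}

\end{document}
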